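# A Short Proof of the Onsager Correction and the State Evolution of Warm-Started CG-VAMP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warm-Started Conjugate Gradient Vector Approximate Message Passing (WS-CG-VAMP) replaces the matrix inversion in VAMP with a few Conjugate Gradient (CG) steps that resume from the previous outer iteration. Skuratovs and Davies derived its Onsager correction and State Evolution (SE) by expanding the CG iterates coefficient by coefficient and appealing to a general SE theorem for message passing with memory. We give a short proof that needs neither. One Gram–Schmidt process identifies the limiting inner product on the space explored by CG, and the limit of CG is then CG itself, run on polynomials. The only probabilistic tools are the invariance of the Haar measure and Gaussian concentration. The proof gives almost sure convergence and allows non-separable Lipschitz denoisers and singular error covariances. The moment-free estimators of the same paper follow in a few lines.

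## I. Introduction

We study the recovery of a signal $\mathbf x\in\mathbb R^N$ from $M<N$ observations

$$\mathbf y=\mathbf A\mathbf x+\mathbf w, \tag{1}$$

where $\mathbf A$ is known and possibly ill-conditioned, and $\mathbf w\sim\mathcal N(\mathbf 0,v_w\mathbf I_M)$ is independent of $(\mathbf x,\mathbf A)$.

For i.i.d. Gaussian matrices, the error of Approximate Message Passing (AMP) [2] follows a deterministic recursion called *State Evolution (SE)*. This was proved in [3] by Bolthausen's conditioning method [4]. Orthogonal AMP [5] and Vector AMP (VAMP) [6], [7] have the same property for right-orthogonally invariant matrices, also with non-separable denoisers [8], but they solve an $M\times M$ linear system at every iteration. Takeuchi and Wen [9] analyzed the use of a few *Conjugate Gradient (CG)* steps instead.

Skuratovs and Davies [1] let each run of CG resume from the previous one, so that its output depends on all earlier messages. Their main result [1, Theorem 4], which builds on [1, Theorem 3], gives the *Onsager correction* and the SE of this algorithm, WS-CG-VAMP.

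The proof in [1] has two layers. The algebraic layer follows three pairs of coefficient sequences, convolves them across outer iterations, and separately computes the limits of the CG step sizes. The probabilistic layer is imported from Takeuchi's general theorem [10]. That theorem is stated for entrywise functions, and its proof is a long induction that also controls inverse Gram matrices. The follow-up [11] refers to [1] for these proofs. Recently, Huang, Liu and Kurkoski [12] placed the algorithm within Memory AMP by means of Krylov polynomials, again quoting asymptotic Gaussianity for separable denoisers.

Here we prove both layers directly, in three moves.

First, we orthonormalize the errors in the order in which they are produced. Every second basis vector is almost Gaussian, and the others become almost Gaussian after rotation by the Haar factor of $\mathbf A$. The corrections serve only to keep the two kinds of error in their own halves of the basis. We need the coordinates in this basis to be bounded, but not to converge, so no Gram matrix is inverted.

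Second, CG uses only linear combinations, multiplication by $\mathbf A\mathbf A^T$ and inner products. Once the limiting inner product is known, the iterates and the step sizes converge together, and no coefficient recursion is needed.

Third, we obtain the estimators of [1, Theorems 1, 2 and 5] by taking the inner product of the CG recursion with $\mathbf w$, as in [1]. All the limits required are by then available.

The ingredients have precedents. Revealing a Haar matrix along a Gram–Schmidt basis is Lu's Householder Dice [13], and Lemma 1 below is a form of it. The closest use of this device is by Çakmak et al. [14], who obtain finite-sample results for non-separable Orthogonal AMP. Their linear step acts on the current residual through a matrix independent of the Haar factor. A related coupling for Gaussian matrices appears in [15]. The role of orthogonality was identified in [5]. The polynomial view of CG goes back to [16] and underlies the deterministic limits in [9], [17]. The formulas below are those of [1], and our contribution is the shorter route to them.

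### A. Notations

For vectors in $\mathbb R^N$ or $\mathbb R^M$ we put $\langle\mathbf u,\mathbf v\rangle=\frac1N\mathbf u^T\mathbf v$. For such vectors, the words *unit*, *orthonormal* and *bounded* refer to this product, while $\|\cdot\|$ is the ordinary Euclidean norm. We write $\mathbf u\simeq\mathbf v$ if $\langle\mathbf u-\mathbf v,\mathbf u-\mathbf v\rangle\to0$. The outer iteration is $t$, and $i\ge1$ is the number of CG steps in it. All limits are almost sure as $N\to\infty$ with $t$ and $i$ fixed. Finally, $\boldsymbol\Phi=\mathbf A\mathbf A^T$.

## II. The WS-CG-VAMP framework

### A. Background on the algorithm

The algorithm starts from $\mathbf x_{B\to A}^0=\mathbf 0$. At iteration $t$, Block A forms

$$\mathbf z_t=\mathbf y-\mathbf A\mathbf x_{B\to A}^t,\qquad \mathbf W_t=v_w\mathbf I+v_{B\to A}^t\boldsymbol\Phi. \tag{2}$$

With the residuals $\mathbf r_t^j=\mathbf z_t-\mathbf W_t\boldsymbol\mu_t^j$, it then performs the CG steps $j=0,\dots,i-1$:

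$$\mathbf p_t^j=\mathbf r_t^j+\mathbf m_t^j,\qquad \boldsymbol\mu_t^{j+1}=\boldsymbol\mu_t^j+a_t^j\mathbf p_t^j,\qquad \mathbf m_t^{j+1}=b_t^j\mathbf p_t^j, \tag{3}$$

$$a_t^j=\frac{\langle\mathbf r_t^j,\mathbf r_t^j\rangle}{\langle\mathbf p_t^j,\mathbf W_t\mathbf p_t^j\rangle},\qquad b_t^j=\frac{\langle\mathbf r_t^{j+1},\mathbf r_t^{j+1}\rangle}{\langle\mathbf r_t^j,\mathbf r_t^j\rangle}. \tag{4}$$

Warm-started CG (WS-CG) uses

$$(\boldsymbol\mu_0^0,\mathbf m_0^0)=(\mathbf 0,\mathbf 0),\qquad (\boldsymbol\mu_t^0,\mathbf m_t^0)=(\boldsymbol\mu_{t-1}^i,\mathbf m_{t-1}^i)\quad(t\ge1), \tag{5}$$

whereas zero-initialized CG starts from $(\mathbf 0,\mathbf 0)$ for every $t$. Put $\Gamma_t^j=\sum_{\tau\le t}\gamma_A^{t,\tau,j}$, and let $\mathbf g_t$ be the denoiser at iteration $t$. The outputs of Blocks A and B are

$$\mathbf x_{A\to B}^t=\frac1{\Gamma_t^i}\Big(\sum_{\tau=0}^t\gamma_A^{t,\tau,i}\mathbf x_{B\to A}^\tau-\mathbf A^T\boldsymbol\mu_t^i\Big), \tag{6}$$

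$$\mathbf x_{B\to A}^{t+1}=\frac{\mathbf g_t(\mathbf x_{A\to B}^t)-\gamma_B^t\mathbf x_{A\to B}^t}{1-\gamma_B^t}. \tag{7}$$

The errors $\mathbf q_t=\mathbf x_{B\to A}^t-\mathbf x$ and $\mathbf h_t=\mathbf x_{A\to B}^t-\mathbf x$ therefore obey $\mathbf q_0=-\mathbf x$ and

$$\begin{gathered}\mathbf z_t=\mathbf w-\mathbf A\mathbf q_t,\qquad \Gamma_t^i\mathbf h_t=\sum_{\tau\le t}\gamma_A^{t,\tau,i}\mathbf q_\tau-\mathbf A^T\boldsymbol\mu_t^i,\\ (1-\gamma_B^t)\mathbf q_{t+1}=\mathbf g_t(\mathbf x+\mathbf h_t)-\gamma_B^t\mathbf h_t-\mathbf x.\end{gathered} \tag{8}$$

### B. The Large System Limit setting

As in [1], the scalars are specified by limits:

$$\psi_{\tau,\tau'}=\lim\langle\mathbf q_\tau,\mathbf q_{\tau'}\rangle,\qquad v_{B\to A}^t=\psi_{t,t},\qquad v_{A\to B}^t=\lim\langle\mathbf h_t,\mathbf h_t\rangle, \tag{9}$$

$$\gamma_A^{t,\tau,j}=\lim\tfrac1N\nabla_{\mathbf q_\tau}\cdot\big(\mathbf A^T\boldsymbol\mu_t^j\big), \tag{10}$$

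$$\gamma_B^t\,v_{A\to B}^t=\lim\langle\mathbf h_t,\mathbf g_t(\mathbf x+\mathbf h_t)\rangle. \tag{11}$$

In (10), $\boldsymbol\mu_t^j$ is a function of $(\mathbf q_0,\dots,\mathbf q_t,\mathbf w)$, with the matrices $\mathbf W_\tau$ held fixed. Equation (11) is [1, Eq. (19)]. We will show that each limit exists before the algorithm uses it. We write $\boldsymbol\Psi_t=(\psi_{\tau,\tau'})_{\tau,\tau'\le t}$ and $\boldsymbol\gamma^{t,j}=(\gamma_A^{t,\tau,j})_{\tau\le t}$.

The algorithm may replace $v_{B\to A}^t$, $\gamma_A^{t,\tau,i}$ and $\gamma_B^t$ by consistent estimates computed from the iterates already produced, $\boldsymbol\Phi$ and independent random numbers. Then (8) holds with $\simeq$, and the proofs apply unchanged.

We work under the three assumptions of [1].

**Assumption 1:** In the singular value decomposition $\mathbf A=\mathbf U\mathbf S\mathbf V^T$, the factor $\mathbf V$ is Haar distributed and independent of $(\mathbf x,\mathbf w,\mathbf U,\mathbf S)$.

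**Assumption 2:** $M/N\to\delta$. The eigenvalues of $\boldsymbol\Phi$ stay in a compact interval, and their empirical distribution converges. Let $\rho$ be the limit, scaled to have mass $\delta$, and let $\chi_k=\int\lambda^k\,d\rho=\lim\frac1N\operatorname{Tr}\boldsymbol\Phi^k$.

**Assumption 3:** Each $\mathbf g_t$ is Lipschitz uniformly in $N$, and $\langle\mathbf x,\mathbf x\rangle$ has a finite limit. If $(\mathbf d_1,\mathbf d_2)$ is independent of $\mathbf x$ and has i.i.d. $\mathcal N(\mathbf 0,\mathbf C)$ rows with $\mathbf C$ positive definite, then

$$\langle\mathbf g_s(\mathbf x+\mathbf d_1),\mathbf g_t(\mathbf x+\mathbf d_2)\rangle,\qquad \langle\mathbf x,\mathbf g_t(\mathbf x+\mathbf d_1)\rangle,\qquad \langle\mathbf d_1,\mathbf g_t(\mathbf x+\mathbf d_2)\rangle \tag{12}$$

have finite limits.

We read the compact support in [1] as a bound on the eigenvalues, as in [8]. Weak convergence alone would admit an eigenvalue of size $N^{3/4}$, and the traces in the theorem would then diverge. From now on we condition on $\mathbf x,\mathbf U,\mathbf S$ and treat them as deterministic.

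The formulas of [1] presuppose that the algorithm does not divide by zero in the limit, and we keep this convention: the denominators in (4), (6) and (7) do not tend to zero. At finite $N$, a ratio with zero denominator may be given any fixed value.

## III. Asymptotic dynamics of Block A

Consider tuples $P=(P_0,\dots,P_t)$ of real polynomials in $\lambda$. Shorter tuples and vectors are padded with zeros. Define

$$P[\mathbf z]=\sum_{\tau\le t}P_\tau(\boldsymbol\Phi)\mathbf z_\tau,\qquad \langle P,Q\rangle_*=\sum_{\tau,\tau'\le t}\int P_\tau Q_{\tau'}\,(v_w+\psi_{\tau,\tau'}\lambda)\,d\rho. \tag{13}$$

Now run (3)–(5) on such tuples, with three substitutions:

- $\mathbf z_t$ becomes the tuple with $1$ in position $t$ and $0$ elsewhere;
- $\mathbf W_t$ becomes multiplication by $v_w+\psi_{t,t}\lambda$;
- $\langle\cdot,\cdot\rangle$ becomes $\langle\cdot,\cdot\rangle_*$.

We call this *polynomial CG*. Let $R^{t,j}$ be its counterpart of $\boldsymbol\mu_t^j$, and write $R_\tau^{t,j}(\lambda)=\sum_k r_\tau^{t,j}[k]\lambda^k$. The coefficients depend only on $v_w$, $\boldsymbol\Psi_t$ and the moments $\chi_k$. Component $\tau$ first appears, as a constant, at the first step of iteration $\tau$, and each later step raises its degree by at most one. Hence $k$ ranges over $0\le k<(t-\tau)i+j$.

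The next statement contains Theorems 3 and 4 of [1].

**Theorem 1.** *Under Assumptions 1–3, the limits (9)–(11) exist for every $t$, and the following hold for $\tau\le t$ and $0\le j\le i$.*

*(a) The scalars (4) converge to those of polynomial CG. Moreover, $\boldsymbol\mu_t^j=\hat R^{t,j}[\mathbf z]$ for a random tuple $\hat R^{t,j}$ with the same degree bounds, whose coefficients converge to those of $R^{t,j}$. In particular,*

$$\boldsymbol\mu_t^j\simeq\sum_{\tau=0}^t\sum_k r_\tau^{t,j}[k]\,\boldsymbol\Phi^k\mathbf z_\tau. \tag{14}$$

*(b) The correction scalars are*

$$\gamma_A^{t,\tau,j}=-\int\lambda R_\tau^{t,j}\,d\rho=-\sum_k r_\tau^{t,j}[k]\,\chi_{k+1}. \tag{15}$$

*(c) The output variance of Block A is*

$$v_{A\to B}^t=\frac{\Omega_t^i-\sum_{\tau,\tau'\le t}\gamma_A^{t,\tau,i}\gamma_A^{t,\tau',i}\psi_{\tau,\tau'}}{\big(\sum_{\tau\le t}\gamma_A^{t,\tau,i}\big)^2}, \tag{16}$$

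*where*

$$\Omega_t^i=\langle R^{t,i},\lambda R^{t,i}\rangle_*=\sum_{\tau,\tau'\le t}\sum_{k,l}r_\tau^{t,i}[k]\,r_{\tau'}^{t,i}[l]\,\big(\psi_{\tau,\tau'}\chi_{k+l+2}+v_w\chi_{k+l+1}\big). \tag{17}$$

*The same holds when both CG and polynomial CG are zero-initialized. In that case $R_\tau^{t,j}=0$ for $\tau<t$.*

*Proof.* See Appendices A and B.

Two misprints in [1] are corrected here. The sums over $k$ are printed there with upper limit $(t-\tau)i$. This is too small for $i\ge2$, since $\boldsymbol\mu_0^2$ already contains the term $-a_0^0a_0^1v_{B\to A}^0\boldsymbol\Phi\mathbf z_0$. Also, the parameters that determine $r_\tau^{t,i}[k]$ are those found in [1, Appendix C], rather than those listed in [1, Theorem 3].

## IV. Estimation of the correction scalars

### A. Moment-free estimators for Block A

The next theorem recovers the remaining results of [1]. Part (a) is their Theorem 5, and part (b) is their Theorems 1 and 2. Let $\mathbf Z_t=(\mathbf z_0,\dots,\mathbf z_t)$.

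**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) For WS-CG with $\boldsymbol\Psi_t$ invertible, set $\nu_0^0=0$, $\nu_t^0=\nu_{t-1}^i$ and*

$$\begin{aligned}\boldsymbol\sigma_t^j&=\boldsymbol\Psi_t^{-1}\big(\nu_t^j\mathbf 1-\tfrac1N\mathbf Z_t^T\boldsymbol\mu_t^j\big),\\ \eta_t^j&=v_w\big(\delta-\nu_t^j+v_{B\to A}^t\Gamma_t^j\big)+b_t^{j-1}\eta_t^{j-1},\\ \nu_t^{j+1}&=\nu_t^j+a_t^j\eta_t^j.\end{aligned} \tag{18}$$

*For $j=0$, the last term of $\eta_t^j$ means $b_{t-1}^{i-1}\eta_{t-1}^{i-1}$, or zero if $t=0$. Then $\boldsymbol\sigma_t^j\to\boldsymbol\gamma^{t,j}$. This remains true if $\Gamma_t^j$ in (18) is replaced by $\mathbf 1^T\boldsymbol\sigma_t^j$.*

*(b) For zero-initialized CG, set $\eta_t^0=\delta v_w$ and $\eta_t^{j+1}=v_w(\delta-\langle\mathbf z_t,\boldsymbol\mu_t^{j+1}\rangle)+b_t^j\eta_t^j$. Then $\lim\langle\mathbf w,\boldsymbol\mu_t^i\rangle=\lim\sum_{j<i}a_t^j\eta_t^j$. If $v_{B\to A}^t>0$, then also*

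$$v_{A\to B}^t=\lim\frac{\sum_{j<i}a_t^j\langle\mathbf r_t^j,\mathbf r_t^j\rangle-v_w\langle\boldsymbol\mu_t^i,\boldsymbol\mu_t^i\rangle}{v_{B\to A}^t\,(\gamma_A^{t,t,i})^2}-v_{B\to A}^t. \tag{19}$$

*Proof.* See Appendix C.

We number the $i$ CG steps from $0$ to $i-1$ throughout. The quantity written as an $\ell_1$ norm in [1, Theorem 5] is the signed sum $\Gamma_t^j$, which is how [1, Appendix D] uses it.

### B. The divergence estimator for Block B

In practice, $\gamma_B^t$ is estimated by the normalized divergence of the denoiser. Its consistency is quoted from [6] as background in [1, Eq. (21)]. Theorems 1 and 2 do not depend on this fact. For completeness, we prove it for non-separable denoisers whenever the errors have nonsingular covariance, as they do in the setting of [10].

**Proposition 1.** *Let Assumptions 1–3 hold, and let all estimates used up to the computation of $\mathbf x_{A\to B}^t$ be consistent. Suppose that $\mathbf g_t$ is almost surely differentiable at $\mathbf x_{A\to B}^t$, and that the limiting Gram matrix of $\mathbf h_0,\dots,\mathbf h_t$ is nonsingular. Then $\frac1N\nabla\cdot\mathbf g_t(\mathbf x_{A\to B}^t)\to\gamma_B^t$.*

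*Proof.* See Appendix D.

## V. Conclusions

The correction, the SE and the moment-free estimators of WS-CG-VAMP all follow from the limiting inner product (13). That product in turn follows from one Gram–Schmidt process and Gaussian concentration. As in [1], the results concern a fixed number of iterations in exact arithmetic. They give no convergence rate in $N$ and do not address the rounding effects studied in [12].

## Appendix A

We first prove two lemmas. Neither depends on the values of the scalars used in (2), (6) and (7). The construction is sequential, so it can be extended one step at a time as Appendix B identifies those scalars. We consider finitely many iterations and take $N$ large.

**Lemma 1.** *There are orthonormal vectors $\mathbf e_0,\mathbf f_0,\mathbf e_1,\mathbf f_1,\dots$ such that*

$$\mathbf q_t\in\operatorname{span}(\mathbf e_0,\mathbf f_0,\dots,\mathbf f_{t-1},\mathbf e_t),\qquad \mathbf h_t\in\operatorname{span}(\mathbf e_0,\mathbf f_0,\dots,\mathbf e_t,\mathbf f_t). \tag{20}$$

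*On an enlarged probability space, there are independent $\mathcal N(\mathbf 0,\mathbf I_N)$ vectors $\boldsymbol\xi_0,\boldsymbol\zeta_0,\boldsymbol\xi_1,\boldsymbol\zeta_1,\dots$, independent of $\mathbf w$, such that*

$$\mathbf V^T\mathbf e_t\simeq\boldsymbol\xi_t,\qquad \mathbf f_t\simeq\boldsymbol\zeta_t. \tag{21}$$

*Proof.* Condition on $\mathbf w$ and on any random numbers used by the estimators. By (8),

$$\mathbf z_t=\mathbf w-\mathbf U\mathbf S(\mathbf V^T\mathbf q_t),\qquad \Gamma_t^i\,\mathbf V^T\mathbf h_t=\sum_\tau\gamma_A^{t,\tau,i}\,\mathbf V^T\mathbf q_\tau-\mathbf S^T\mathbf U^T\boldsymbol\mu_t^i,$$

with estimated scalars inserted where they are used. Thus $\mathbf V$ enters only through the alternating products $\mathbf q_t\mapsto\mathbf V^T\mathbf q_t$ and $\mathbf V^T\mathbf h_t\mapsto\mathbf h_t$.

We reveal $\mathbf V$ one pair $(\mathbf v,\mathbf V\mathbf v)$ at a time. Suppose that $k$ pairs are known, with $\mathbf v_1,\dots,\mathbf v_k$ orthonormal.

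- To compute $\mathbf V^T\mathbf q_t$, let $\mathbf e_t$ be the normalized component of $\mathbf q_t$ orthogonal to $\mathbf V\mathbf v_1,\dots,\mathbf V\mathbf v_k$, and reveal $\mathbf v_{k+1}=\mathbf V^T\mathbf e_t$.
- To compute $\mathbf h_t$, let $\mathbf v_{k+1}$ be the normalized component of $\mathbf V^T\mathbf h_t$ orthogonal to $\mathbf v_1,\dots,\mathbf v_k$, and reveal $\mathbf f_t=\mathbf V\mathbf v_{k+1}$.

If the component is zero, choose a unit vector in the same orthogonal complement by a fixed measurable rule. In each case the required product follows by linearity, and (20) holds.

Given the past, $\mathbf V$ is uniform among the orthogonal matrices that agree with the revealed pairs. This holds for $k=0$. It persists because the next query is determined by the past, and a uniform isometry conditioned on the image of a fixed vector is uniform between the two orthogonal complements.

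Hence the newly revealed vector $\mathbf o$ is conditionally uniform among the unit vectors orthogonal to the earlier vectors $\mathbf o_1,\dots,\mathbf o_k$ on its side of $\mathbf V$. Take fresh independent variables $\theta_1,\dots,\theta_k\sim\mathcal N(0,1)$, and $\theta_0\ge0$ with $\theta_0^2$ chi-squared with $N-k$ degrees of freedom. Set

$$\boldsymbol\xi=N^{-1/2}\Big(\theta_0\mathbf o+\sum_{l=1}^k\theta_l\mathbf o_l\Big).$$

Given the past, this vector is $\mathcal N(\mathbf 0,\mathbf I_N)$, so it is independent of the past. By Borel–Cantelli,

$$\langle\boldsymbol\xi-\mathbf o,\boldsymbol\xi-\mathbf o\rangle=\big(\theta_0/\sqrt N-1\big)^2+\tfrac1N\textstyle\sum_{l=1}^k\theta_l^2\to0.$$

Call it $\boldsymbol\xi_t$ in the first case and $\boldsymbol\zeta_t$ in the second. ∎

For a coefficient vector $\mathbf c$ of fixed length, write $\mathbf f(\mathbf c)=\sum_s(\mathbf c)_s\mathbf f_s$.

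**Lemma 2.** *(a) For all $s,t,k$,*

$$\langle\mathbf A\mathbf e_s,\boldsymbol\Phi^k\mathbf A\mathbf e_t\rangle\to 1_{\{s=t\}}\chi_{k+1},\qquad \langle\mathbf w,\boldsymbol\Phi^k\mathbf A\mathbf e_t\rangle\to0,\qquad \langle\mathbf w,\boldsymbol\Phi^k\mathbf w\rangle\to v_w\chi_k. \tag{22}$$

*(b) With $(\mathbf d_1,\mathbf d_2)=(\mathbf f(\mathbf c),\mathbf f(\mathbf c'))$, the products (12) converge to continuous deterministic functions of the Gram matrix of $(\mathbf c,\mathbf c')$. The convergence is uniform over bounded sets of $(\mathbf c,\mathbf c')$. The third limit is zero when $\mathbf c^T\mathbf c'=0$.*

*Proof.* Gaussian concentration [18, Theorem 5.6] states that an $L$-Lipschitz function $X$ of a standard Gaussian vector satisfies $\mathbb P(|X-\mathbb EX|>\epsilon)\le2e^{-\epsilon^2/(2L^2)}$.

Let $\mathbf u,\mathbf v$ be $O(1)$-Lipschitz functions of a standard Gaussian vector of dimension $O(N)$, with bounded values at the origin. Then $X=\|\mathbf u\pm\mathbf v\|/\sqrt N$ has bounded mean and $L=O(N^{-1/2})$. Thus $\operatorname{Var}X\to0$, and $X^2-\mathbb EX^2\to0$ by Borel–Cantelli. Polarization gives

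$$\langle\mathbf u,\mathbf v\rangle-\mathbb E\langle\mathbf u,\mathbf v\rangle\to0. \tag{23}$$

For (a), use (21) to replace $\mathbf A\mathbf e_t$ by $\mathbf U\mathbf S\boldsymbol\xi_t$, and apply (23). The three means are $1_{\{s=t\}}\frac1N\operatorname{Tr}\boldsymbol\Phi^{k+1}$, $0$ and $\frac{v_w}N\operatorname{Tr}\boldsymbol\Phi^k$.

For (b), note first that $\mathbf g_t(\mathbf x)$ is bounded. This follows from Assumption 3 and the inequality $\langle\mathbf u,\mathbf u\rangle\le\langle\mathbf u-\mathbf v,\mathbf u-\mathbf v\rangle+2\langle\mathbf u,\mathbf v\rangle$, applied to $\mathbf g_t(\mathbf x+\mathbf d_1)$ and $\mathbf g_t(\mathbf x+\mathbf d_2)$. By (21) and the Lipschitz property, we may therefore replace each $\mathbf f_s$ by $\boldsymbol\zeta_s$, uniformly over bounded $\mathbf c,\mathbf c'$.

For fixed $\mathbf c,\mathbf c'$, the pair $(\mathbf d_1,\mathbf d_2)$ now has i.i.d. $\mathcal N(\mathbf 0,\mathbf C)$ rows, where $\mathbf C$ is their Gram matrix. The means of (12) depend only on $\mathbf C$. Writing the pair as a standard pair times $\mathbf C^{1/2}$ shows that they are equicontinuous in $\mathbf C$. By (23) and Assumption 3, they converge for a dense set of $\mathbf C$. Hence they converge for all $\mathbf C$, to continuous limits.

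By (23), the products themselves converge simultaneously for all rational $\mathbf c,\mathbf c'$. Almost surely they are Lipschitz in $(\mathbf c,\mathbf c')$ on bounded sets, uniformly in $N$, so the convergence is uniform there. Finally, if $\mathbf c^T\mathbf c'=0$, then $\mathbf d_1$ and $\mathbf d_2$ are independent, and the third mean is zero. ∎

## Appendix B

We prove Theorem 1 by induction on $t$. Given Appendix A, the argument is deterministic. The hypothesis is that the theorem holds before iteration $t$, that $\boldsymbol\Psi_t$ exists, and that

$$\mathbf q_\tau\simeq\sum_{s\le t}\langle\mathbf e_s,\mathbf q_\tau\rangle\,\mathbf e_s\qquad(\tau\le t). \tag{24}$$

It holds for $t=0$, because $\mathbf q_0=-\mathbf x$ is a multiple of $\mathbf e_0$ and $\langle\mathbf x,\mathbf x\rangle$ converges.

**Step 1: the inner product.** By (8) and (24),

$$\mathbf z_\tau\simeq\mathbf w-\sum_{s\le t}\langle\mathbf e_s,\mathbf q_\tau\rangle\,\mathbf A\mathbf e_s,\qquad \sum_{s\le t}\langle\mathbf e_s,\mathbf q_\tau\rangle\langle\mathbf e_s,\mathbf q_{\tau'}\rangle\to\psi_{\tau,\tau'}.$$

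The coefficients are bounded, and multiplication by $\boldsymbol\Phi$ preserves $\simeq$. Expanding and using (22), we get for all tuples $P,Q$ and all $s\le t$

$$\langle P[\mathbf z],Q[\mathbf z]\rangle\to\langle P,Q\rangle_*, \tag{25}$$

$$\langle\mathbf w,P[\mathbf z]\rangle\to v_w\sum_\tau\int P_\tau\,d\rho, \tag{26}$$

$$\langle\mathbf A\mathbf e_s,P[\mathbf z]\rangle=-\sum_\tau\langle\mathbf e_s,\mathbf q_\tau\rangle\int\lambda P_\tau\,d\rho+o(1). \tag{27}$$

By linearity, the tuples on the left may be replaced by random tuples of bounded degree whose coefficients converge to those of $P$ and $Q$.

**Step 2: CG.** Running (3) and (5) on tuples, with the actual finite-$N$ scalars, writes every CG vector exactly as $\hat P[\mathbf z]$. Suppose that the tuples produced so far converge to their counterparts in polynomial CG. By (25), so do the numerator and denominator of the next scalar in (4). The denominator has a nonzero limit, so this scalar converges, and hence so does the next tuple. This proves (a).

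The coefficients of $\hat R^{t,j}$ are rational functions of finitely many products $\langle\mathbf z_s,\boldsymbol\Phi^k\mathbf z_{s'}\rangle$, and these functions are smooth near the limit. Their gradients in $\mathbf q_\tau$ thus have Euclidean norm $O(N^{-1/2})$. They multiply vectors $\mathbf A^T\boldsymbol\Phi^k\mathbf z_s$ of norm $O(N^{1/2})$, so differentiating them adds only $O(1)$ to the divergence. Therefore

$$\tfrac1N\nabla_{\mathbf q_\tau}\cdot(\mathbf A^T\boldsymbol\mu_t^j)=-\tfrac1N\operatorname{Tr}\big\{\mathbf A^T\hat R_\tau^{t,j}(\boldsymbol\Phi)\mathbf A\big\}+O(N^{-1})\to-\int\lambda R_\tau^{t,j}\,d\rho,$$

which is (b).

**Step 3: Block A.** By (25), (26) and (15), for $s,\tau\le t$,

$$\langle\mathbf q_\tau,\mathbf A^T\boldsymbol\mu_s^j\rangle=\langle\mathbf w-\mathbf z_\tau,\boldsymbol\mu_s^j\rangle\to(\boldsymbol\Psi_t\boldsymbol\gamma^{s,j})_\tau. \tag{28}$$

Also, $\langle\mathbf A^T\boldsymbol\mu_s^i,\mathbf A^T\boldsymbol\mu_t^i\rangle\to\langle R^{s,i},\lambda R^{t,i}\rangle_*$ by (25). Expanding with (8) gives

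$$\Gamma_s^i\Gamma_t^i\,\langle\mathbf h_s,\mathbf h_t\rangle\to\langle R^{s,i},\lambda R^{t,i}\rangle_*-(\boldsymbol\gamma^{s,i})^T\boldsymbol\Psi_t\boldsymbol\gamma^{t,i}. \tag{29}$$

The case $s=t$ is (c). Moreover, (27) and (15) give, for $s\le t$,

$$\Gamma_t^i\langle\mathbf e_s,\mathbf h_t\rangle=\sum_\tau\gamma_A^{t,\tau,i}\langle\mathbf e_s,\mathbf q_\tau\rangle-\langle\mathbf A\mathbf e_s,\boldsymbol\mu_t^i\rangle+o(1)\to0.$$

By (20), it follows that $\mathbf h_t\simeq\mathbf f(\mathbf c_t)$, where $(\mathbf c_t)_s=\langle\mathbf f_s,\mathbf h_t\rangle$. The same holds for the earlier $\mathbf h_s$.

**Step 4: Block B.** By (29), the Gram matrix of $\mathbf c_0,\dots,\mathbf c_t$ converges. Since Lemma 2(b) is uniform, it applies to these random vectors. Also, $\mathbf x$ is a multiple of $\mathbf e_0$ and so is orthogonal to every $\mathbf f_s$. Hence all inner products among $\mathbf x$, $\mathbf h_s$ and $\mathbf g_s(\mathbf x+\mathbf h_s)$, $s\le t$, have deterministic limits. This gives the existence of the limit (11) and, by (8), of $\boldsymbol\Psi_{t+1}$.

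Put $\mathbf u_t=\mathbf g_t(\mathbf x+\mathbf h_t)-\gamma_B^t\mathbf h_t$. We test it against $\mathbf f(\mathbf c)$ for two kinds of $\mathbf c\in\mathbb R^{t+1}$.

- For bounded $\mathbf c$ orthogonal to $\mathbf c_t$, Lemma 2(b) gives $\langle\mathbf f(\mathbf c),\mathbf u_t\rangle\to0$ uniformly.
- For $\mathbf c=\mathbf c_t$, the choice (11) of $\gamma_B^t$ gives $\langle\mathbf f(\mathbf c_t),\mathbf u_t\rangle=\langle\mathbf h_t,\mathbf u_t\rangle+o(1)\to0$.

If $\|\mathbf c_t\|^2\to v_{A\to B}^t>0$, every coordinate vector is a bounded combination of the two kinds. If $v_{A\to B}^t=0$, we may take $\mathbf c_t=\mathbf 0$, and the first kind suffices. In either case,

$$\langle\mathbf f_s,\mathbf u_t\rangle\to0\qquad(s\le t). \tag{30}$$

Since $(1-\gamma_B^t)\mathbf q_{t+1}\simeq\mathbf u_t-\mathbf x$, we get $\langle\mathbf f_s,\mathbf q_{t+1}\rangle\to0$ for $s\le t$. Together with (20), this is (24) for $t+1$, and the induction is complete. The argument is identical for zero-initialized CG. ∎

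## Appendix C

We prove Theorem 2. By (26) and (15), $\langle\mathbf w,\mathbf z_t\rangle\to\delta v_w$ and $\langle\mathbf w,\boldsymbol\Phi\boldsymbol\mu_t^j\rangle\to-v_w\Gamma_t^j$. Hence

$$\langle\mathbf w,\mathbf r_t^j\rangle=v_w\big(\delta-\langle\mathbf w,\boldsymbol\mu_t^j\rangle+v_{B\to A}^t\Gamma_t^j\big)+o(1). \tag{31}$$

(a) Take the inner product of (3) and (5) with $\mathbf w$. By (31), the pair $\langle\mathbf w,\boldsymbol\mu_t^j\rangle$, $\langle\mathbf w,\mathbf p_t^j\rangle$ obeys the recursion and initial conditions of $\nu_t^j$, $\eta_t^j$ up to $o(1)$. The step sizes are bounded, so induction over the CG steps gives $\nu_t^j-\langle\mathbf w,\boldsymbol\mu_t^j\rangle\to0$. Then (28) gives $\boldsymbol\sigma_t^j\to\boldsymbol\gamma^{t,j}$. In this induction, $\boldsymbol\sigma_t^j$ is known to converge before $\eta_t^j$ is formed, so $\mathbf 1^T\boldsymbol\sigma_t^j$ may replace $\Gamma_t^j$.

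(b) Here $\Gamma_t^j=\gamma_A^{t,t,j}$, and (28) reads $\langle\mathbf w-\mathbf z_t,\boldsymbol\mu_t^j\rangle\to v_{B\to A}^t\Gamma_t^j$. The right side of (31) becomes $v_w(\delta-\langle\mathbf z_t,\boldsymbol\mu_t^j\rangle)+o(1)$. Thus $\eta_t^j-\langle\mathbf w,\mathbf p_t^j\rangle\to0$, and the first claim follows from $\boldsymbol\mu_t^i=\sum_{j<i}a_t^j\mathbf p_t^j$.

The directions of zero-initialized CG satisfy $\langle\mathbf p_t^j,\mathbf W_t\mathbf p_t^l\rangle=0$ for $j\ne l$ [16]. With (2) and (4), this gives

$$v_w\langle\boldsymbol\mu_t^i,\boldsymbol\mu_t^i\rangle+v_{B\to A}^t\langle\boldsymbol\mu_t^i,\boldsymbol\Phi\boldsymbol\mu_t^i\rangle=\sum_{j<i}a_t^j\langle\mathbf r_t^j,\mathbf r_t^j\rangle+o(1).$$

Since $\langle\boldsymbol\mu_t^i,\boldsymbol\Phi\boldsymbol\mu_t^i\rangle\to\Omega_t^i$, substitution into (16) yields (19). ∎

## Appendix D

We prove Proposition 1. The first step is a concentrated form of Stein's identity. A variance version is given in [19], and the change of variables we use is classical [20].

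Let $\mathbf G:\mathbb R^N\to\mathbb R^N$ be $K$-Lipschitz with $\|\mathbf G\|\le K\sqrt N$ and Jacobian $\mathbf J$. Let $\boldsymbol\zeta$ be standard Gaussian. For $|\beta|\le1/(2K)$, the map $\boldsymbol\zeta\mapsto\boldsymbol\zeta+\beta\mathbf G(\boldsymbol\zeta)$ is a bi-Lipschitz bijection, so

$$\mathbb E\Big[\det(\mathbf I+\beta\mathbf J)\,e^{-\beta\boldsymbol\zeta^T\mathbf G-\beta^2\|\mathbf G\|^2/2}\Big]=1.$$

The series for the logarithm gives $\log\det(\mathbf I+\beta\mathbf J)\ge\beta\,\nabla\cdot\mathbf G-N\beta^2K^2$. Hence $\mathbb E\,e^{\beta(\nabla\cdot\mathbf G-\boldsymbol\zeta^T\mathbf G)}\le e^{3N\beta^2K^2/2}$. Markov's inequality, with small $\beta$ of either sign, yields

$$\mathbb P\big(|\tfrac1N\nabla\cdot\mathbf G-\langle\boldsymbol\zeta,\mathbf G\rangle|>\epsilon\big)\le2e^{-cN},\qquad c=c(\epsilon,K)>0. \tag{32}$$

Now condition on everything revealed before $\mathbf f_t$ in Lemma 1. Then $\mathbf h_t=\mathbf h'+\kappa\mathbf f_t$, where $\mathbf h'$ and $\kappa=\langle\mathbf f_t,\mathbf h_t\rangle$ are already known. Also, $\mathbf f_t=\sqrt N\,\boldsymbol\Pi\boldsymbol\zeta_t/\|\boldsymbol\Pi\boldsymbol\zeta_t\|$, where $\boldsymbol\Pi$ projects onto the orthogonal complement of $\mathbf e_0,\mathbf f_0,\dots,\mathbf e_t$. Take

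$$\mathbf G(\boldsymbol\zeta)=\mathbf g_t\Big(\mathbf x+\mathbf h'+\frac{\kappa\sqrt N\,\boldsymbol\Pi\boldsymbol\zeta}{\max(\|\boldsymbol\Pi\boldsymbol\zeta\|,\sqrt N/2)}\Big).$$

The event $\langle\mathbf h_t,\mathbf h_t\rangle\le v_{A\to B}^t+1$ is determined by the conditioning and holds for all large $N$. On it, $\mathbf G$ meets the conditions of (32) with a fixed $K$.

At $\boldsymbol\zeta_t$, for large $N$, the argument of $\mathbf g_t$ is $\mathbf x_{A\to B}^t$. The Jacobian of that argument is $\kappa(1+o(1))$ times a projection of corank $2t+2$. Let $\hat\gamma=\frac1N\nabla\cdot\mathbf g_t(\mathbf x_{A\to B}^t)$. The chain rule, (32), (21) and (30) give

$$\kappa\hat\gamma=\tfrac1N\nabla\cdot\mathbf G(\boldsymbol\zeta_t)+o(1)=\langle\mathbf f_t,\mathbf g_t(\mathbf x+\mathbf h_t)\rangle+o(1)=\kappa\gamma_B^t+o(1).$$

There is no circularity, since (30) involves the constant $\gamma_B^t$ and not its estimate. Finally, $\kappa$ is a diagonal entry of the triangular matrix $(\mathbf c_0,\dots,\mathbf c_t)$. This matrix has bounded entries, and its Gram matrix has a nonsingular limit. So $\kappa$ stays away from zero, and $\hat\gamma\to\gamma_B^t$. ∎
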